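\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\der}{\mathbf{d}}
\newcommand{\Hes}{\mathbf{H}}
\newcommand{\SE}{\mathrm{SE}}
\newcommand{\SO}{\mathrm{SO}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Which Lie Groups Admit Global Exponential Tracking by Lipschitz Feedback?}
\author{Claude}
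\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the connected Lie groups on which globally Lipschitz feedback can make the tracking error of a fully actuated system decay exponentially from every initial condition. The error obeys the feedback-linearized double integrator in the body frame, and both its size and the Lipschitz constant are measured in a left-invariant metric. Global exponential stability is attainable by time-invariant feedback only on $\R^n$, and by time-varying feedback exactly on the simply connected nilpotent groups. For exponential ultimate boundedness under bounded disturbances, the same answers hold modulo a compact normal subgroup. If the velocity is commanded directly and there is no disturbance, time-varying feedback attains exponential ultimate boundedness exactly on the groups of polynomial volume growth. Thus the Heisenberg group requires time-varying feedback despite full actuation, and on $\SE(3)$ velocity feedback succeeds while acceleration feedback fails. As a consequence, only $\R^n$ carries a uniformly quadratic configuration error function with bounded left-translated Hessian.
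\end{abstract}

\begin{IEEEkeywords}
Lie Group, Configuration Error Function, Exponential Stability, Time-Varying Feedback
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{G}{eometric} tracking controllers are often designed in two stages. One first chooses a nominal error dynamics on the group, and then reproduces it by model inversion or by learning. The known limits on the first stage are mainly topological. They forbid global stabilization of a point on a noncontractible group, but they do not restrict ultimate boundedness, nor the rate at which a large error is removed.

Chhabra and Abdollahi \cite{CA} follow this scheme with a neural network on a general matrix Lie group. Their nominal dynamics is a PD loop built from a configuration error function $\psi$. Its analysis uses an inequality $\psi\le b_2\|\der^L\psi\|^2$ and a bound $h$ on the left-translated Hessian of $\psi$, both on a sublevel set. They then state a global corollary for groups with a globally quadratic $\psi$, and observe that compact groups have none. It is natural to ask on which groups $b_2$ and $h$ can be finite globally. Since $h$ bounds the Lipschitz constant of the proportional term, this is a case of a question that does not mention $\psi$: \emph{on which groups is any Lipschitz error dynamics exponentially convergent in the large?}

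We answer this question for all connected Lie groups, with errors and Lipschitz constants measured in a left-invariant metric. The contributions are the following.
\begin{enumerate}
\item Time-varying Lipschitz acceleration feedback can give exponential ultimate boundedness if and only if the group is compact-by-nilpotent (Theorem \ref{thm:tv}).
\item Time-invariant feedback can do so, in the presence of bounded disturbances, if and only if the group is compact-by-vector (Theorem \ref{thm:ti}). This settles the question about error functions (Corollary \ref{cor:psi}).
\item Time-varying Lipschitz velocity feedback can do so, without disturbances, if and only if the group has polynomial growth (Theorem \ref{thm:vel}).
\end{enumerate}
In the first two cases, global exponential stability is attainable exactly when the compact normal subgroup is also trivial.

There are three obstructions. Lipschitz feedback dissipates volume at a bounded rate, which excludes exponential growth. Fast spinning averages out translations, and Lipschitz feedback can resonate with only a vanishing fraction of the spin rates. Finally, a nonabelian nilpotent group looks nonholonomic from far away, so that Brockett's obstruction appears at infinity. Our constructions show that nothing else obstructs.

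Section \ref{sec:rel} reviews earlier work and Section \ref{sec:pre} states the problem. Section \ref{sec:main} proves the classification, Section \ref{sec:case} applies it to three groups, and Section \ref{sec:con} concludes. The technical lemmas are proved in the appendices.

\section{Related Work}\label{sec:rel}
\subsection{Error Functions and Gradient Domination}
Quadratic error functions and the associated PD analysis come from \cite{BM,BL}, and the topological obstruction to global stabilization is treated in \cite{BB}. The bound $\psi\le b_2\|\der^L\psi\|^2$ is the Polyak--\L ojasiewicz inequality. Boumal, Criscitiello and Rebjock \cite{BCR} show that a complete manifold carries a smooth function with this property and a unique minimizer if and only if it is diffeomorphic to $\R^n$; see also \cite{Son}. They impose no Hessian bound. Corollary \ref{cor:psi} shows that with the bound used in \cite{CA}, ``diffeomorphic'' becomes ``isomorphic.'' The growth of gradient Lipschitz constants for particular objectives in exponential coordinates on $\SE(3)$ is computed in \cite{KM}.

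\subsection{Obstructions to Stabilization}
Brockett's condition \cite{Bro} rests on a degree argument \cite{KZ}. It has been extended to compact sets \cite{KK} and to local gain restrictions \cite{CJ}. These tests detect missing control directions, whereas our system is fully actuated at every point. We apply the degree argument on large spheres. Our volume argument is modeled on the observation of Franks and Shub that expanding maps force polynomial growth (see \cite{Gro}). The spin obstruction combines the idea of Kato's adiabatic theorem \cite{Kato} with averaging over initial data in the spirit of Anosov \cite{Ano}. Here the slow forcing is a feedback that is only measurable in time, so we prove the required averaging statement directly.

\subsection{Time-Varying Feedback}
Coron \cite{Cor} stabilized controllable driftless systems by periodic feedback. Homogeneous periodic laws with exponential convergence were developed by M'Closkey and Murray \cite{MM} and by Morin, Pomet and Samson \cite{MPS}, whose result is global for homogeneous systems. These are the closest predecessors of our constructions. We also borrow high-gain extension through an integrator \cite{MM,MS}, homogeneous approximation at infinity \cite{APA}, composition of feedback flows \cite{AC}, and extremum seeking under unknown control directions \cite{SK}. Our laws must in addition be smooth and globally Lipschitz on groups without dilations. To our knowledge, the classification and its necessity statements are new.

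\section{Preliminaries and Problem Statement}\label{sec:pre}
\subsection{Notation}
Let $G$ be a connected $n$-dimensional Lie group with identity $\1$. An inner product on its Lie algebra $\fg$ defines a left-invariant Riemannian distance $\dist$. We put $|g|=\dist(\1,g)$ and $B_r=\{|g|\le r\}$, and write $g\xi$ for the left translate of $\xi\in\fg$. On $G\times\fg$ we use the sum of the two distances, and $|z|=|g|+\|\xi\|$ for $z=(g,\xi)$. We denote a right Haar measure by $m$, and its product with Lebesgue measure on $\fg$ by $\mu$. The constants $C,c>0$ may change from line to line.

As in \cite{CA}, $\der^L\psi$ and $\Hes^L\psi$ collect the first and second derivatives of $\psi$ along an orthonormal left-invariant frame. Thus $\gamma=(\der^L\psi)^T$ satisfies $\dot\psi=\gamma^T\xi$ and $\dot\gamma=(\Hes^L\psi)\xi$ along $\dot g=g\xi$.

\subsection{Lie Groups at Large Scale}
The group $G$ has \emph{polynomial growth} if $m(B_r)\le Cr^k$ for some $k$ and all $r\ge1$. We use two known results.
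\begin{itemize}
\item[(G1)] $G$ has polynomial growth if and only if every $\mathrm{ad}_\xi$ has purely imaginary spectrum. It is then unimodular \cite{Gui,Jen}.
\item[(G2)] If $G$ has polynomial growth, its quotient by a compact normal subgroup embeds as a closed cocompact subgroup of $N\rtimes\mathcal K$, with $N$ simply connected nilpotent and $\mathcal K\subset\mathrm{Aut}(N)$ compact \cite{Los}.
\end{itemize}

\begin{definition}
$G$ is \emph{compact-by-nilpotent} if it has a compact normal subgroup $K$ such that $N=G/K$ is simply connected and nilpotent. It is \emph{compact-by-vector} if moreover $N\cong\R^k$ for some $k\ge0$.
\end{definition}

In this case, let $\pi\colon G\to N$ be the projection and $D=\max_{g\in K}|g|$. We identify the Lie algebra $\fn$ of $N$ with the orthogonal complement of that of $K$. Lifting paths gives
\begin{equation}\label{eq:quot}
\dist(\pi g,\pi g')\le\dist(g,g')\le\dist(\pi g,\pi g')+D .
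\end{equation}

We identify any simply connected nilpotent group $N$ with $\fn$ through the exponential map. Write $\fn=\fn_1\oplus\dots\oplus\fn_s$, where $\fn_j$ is the orthogonal complement of the $(j+1)$th term of the lower central series in the $j$th. Take adapted orthonormal coordinates $x_i$, with weight $\nu_i=j$ on $\fn_j$, and set
\begin{equation*}
\delta_rx=(r^{\nu_i}x_i)_i,\qquad \rho(x)=\Big(\sum_ix_i^{2s!/\nu_i}\Big)^{1/(2s!)} .
\end{equation*}
The following facts are classical \cite{Gui}, \cite[Sec.~2]{Bre}.
\begin{itemize}
\item[(N1)] For some $c_N\ge1$, we have $c_N^{-1}(1+\rho(x))\le1+|x|\le c_N(1+\rho(x))$.
\item[(N2)] The left-invariant frame is $X_i=\sum_jp_{ij}\partial_j$, where $p_{ij}$ is a polynomial of weighted degree at most $\nu_j-\nu_i$. Keeping the terms of exactly that degree gives a frame $Y_i$. Each $Y_i$ of weight $k+1$ is a linear combination of brackets of those of weights $1$ and $k$.
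\end{itemize}
Hence, in the coordinates $y=\delta_r^{-1}x$, the field $r^{\nu_i}X_i$ tends to $Y_i$ locally uniformly as $r\to\infty$. We write $X(x)$ for the matrix with columns $X_i(x)$, and $Y_\zeta=\sum_i\zeta_iY_i$. Note that $X(x)x=x$.

Let $\cH^k$ be the space of smooth functions $a$ on $\fn\setminus\{0\}$ with $a\circ\delta_2=2^ka$. Then $|a|\le C\rho^k$, and $\partial_ia$ and $Y_ia$ belong to $\cH^{k-\nu_i}$. By (N2),
\begin{equation}\label{eq:H1}
a\in\cH^1\ \Longrightarrow\ X_ia\text{ is bounded on }\{\rho\ge1\}.
\end{equation}

\subsection{Error Dynamics}
Consider a fully actuated Euler--Poincar\'e system following a desired trajectory. Let $(g,\xi)$ be the configuration and velocity errors, denoted $(\tilde g,\tilde\xi)$ in \cite{CA}. After feedback linearization they obey
\begin{equation}\label{eq:sys}
\dot g=g\xi,\qquad\dot\xi=v(t,g,\xi)+d(t),
\end{equation}
where $v$ is the acceleration feedback and $d$ is a measurable disturbance. The nominal dynamics of \cite{CA} is the case $v=-A\xi-k_p(\der^L\psi)^T$, $d=0$. If the velocity is commanded directly, we have instead
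\begin{equation}\label{eq:kin}
\dot g=g\,u(t,g).
\end{equation}

\begin{definition}
A feedback $v$ is \emph{Lipschitz} if it is measurable in $t$ and, for some $L$ and all $t,z,z'$,
\begin{equation*}
\|v(t,z)-v(t,z')\|\le L\dist(z,z'),\quad\|v(t,\1,0)\|\le L .
\end{equation*}
The same definition applies to $u$, with $z=g$.
\end{definition}

Thus a body-frame measurement error changes the command by a proportional amount, however far the system is from its target.

\begin{definition}
The closed loop is \emph{exponentially ultimately bounded} (EUB) if there are $C,\lambda>0$ and $b\ge0$ such that all undisturbed solutions satisfy
\begin{equation}\label{eq:EUB}
|z(t)|\le Ce^{-\lambda(t-t_0)}|z(t_0)|+b,\qquad t\ge t_0\ge0 .
\end{equation}
It is \emph{globally exponentially stable} (GES) if one can take $b=0$. The loop \eqref{eq:sys} is \emph{robustly EUB} if for each $\bar d$ there are such constants valid for all $\|d\|_\infty\le\bar d$.
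\end{definition}

None of these notions depends on the inner product on $\fg$.

\begin{problem}
Determine the groups $G$ on which Lipschitz feedback can make \eqref{eq:sys} robustly EUB or GES, with and without time dependence, and those on which it can make \eqref{eq:kin} EUB.
\end{problem}

\section{Classification}\label{sec:main}
\subsection{Obstructions from Volume and Spin}

\begin{lemma}\label{lem:vol}
The undisturbed flow $\Phi_t$ of \eqref{eq:sys} from time $0$, under Lipschitz feedback, satisfies
\begin{equation}\label{eq:liou}
\mu(\Phi_tS)\ge e^{-nLt}\mu(S)
\end{equation}
for Borel sets $S$. The same holds for \eqref{eq:kin} with $m$ in place of $\mu$. If either loop is EUB, then $m(B_{2r})\le Cm(B_r)$ for all large $r$, and $G$ has polynomial growth.
\end{lemma}
\begin{proof}
Left-invariant fields generate right translations and so preserve $m$. The divergence of the closed-loop field is therefore a sum of $n$ first derivatives of the feedback, each at most $L$ in absolute value. Liouville's formula, valid for locally Lipschitz fields, gives \eqref{eq:liou}. Given \eqref{eq:EUB}, fix $T$ with $Ce^{-\lambda T}\le1/8$. For $r\ge2b$, the map $\Phi_T$ sends $B_{2r}\times\{\|\xi\|\le r\}$ into $B_r\times\{\|\xi\|\le r\}$. Hence $m(B_{2r})\le e^{nLT}m(B_r)$, and iteration gives polynomial growth. For \eqref{eq:kin}, omit the second factor.
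\end{proof}

\begin{lemma}\label{lem:str}
Suppose that $G$ has polynomial growth and is not compact-by-nilpotent. Then there is a surjective homomorphism
\begin{equation*}
(p,Q)\colon G\to E\rtimes\cC ,
\end{equation*}
where $E\ne0$ is a Euclidean space and $\cC\subset\SO(E)$ is a compact connected group with no nonzero fixed vector.
\end{lemma}
\begin{proof}
See Appendix \ref{app:str}.
\end{proof}

The next lemma says that a typical fast trajectory is not in resonance with the feedback.

\begin{lemma}\label{lem:avg}
Let a Lipschitz feedback make \eqref{eq:sys} EUB, let $d=0$, and fix $T,\epsilon>0$. For large $R$, draw $z(0)$ uniformly with respect to $\mu$ from $B\times\{\|\xi\|\le R\}$, where $B\subset B_{2R}$ is a ball of radius $\epsilon R$. Put $\eta=\xi/R$.
\begin{enumerate}
\item The norms $\|\eta(t)\|$, $\|\dot\eta(t)\|$ and the probability density of $\eta(t)$ are bounded, uniformly in $R$ and $t\in[0,T]$.
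\item Let $Q\colon G\to\SO(E)$ be a homomorphism with differential $\Omega$. Let $F\colon\fg\times\fg\to E$ be smooth, with $F(\eta,\cdot)\perp\ker\Omega(\eta)$ for almost every $\eta$. Then
\begin{equation*}
\lim_{R\to\infty}\mathbb E\sup_{t\le T}\Big\|\int_0^tQ(g)F(\eta,\dot\eta)\,dt'\Big\|=0 .
\end{equation*}
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:avg}.
\end{proof}

\begin{proposition}\label{prop:spin}
If a Lipschitz feedback makes \eqref{eq:sys} EUB, then $G$ is compact-by-nilpotent.
\end{proposition}
\begin{proof}
Suppose not. Lemmas \ref{lem:vol} and \ref{lem:str} give a homomorphism $(p,Q)$. With $(w,\Omega)$ its differential,
\begin{equation*}
\dot p=Qw(\xi),\qquad\dot Q=Q\Omega(\xi).
\end{equation*}
In particular, $p$ is Lipschitz on $G$. We find a component of $p$ that must decrease by a multiple of $R$, and then show that it barely moves.

\textbf{Step (i)} Choose a unit $\zeta\in\fg$ with $\Omega(\zeta)=0$ and $w(\zeta)\neq0$. For a small fixed $\epsilon$, we have $\|p\|\ge cR$ on the ball $B$ of radius $\epsilon R$ about $\exp(R\zeta)$. Draw $z(0)$ as in Lemma \ref{lem:avg} and put
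\begin{equation*}
A=\Omega(\eta(0))\,Q(0)^T .
\end{equation*}
For unit vectors $y\in E$, the linear maps $\eta\mapsto\Omega(\eta)y$ are nonzero, so their norms are bounded below by compactness. Each is therefore small only on a thin slab. Hence there is $c_0>0$ such that $\|Ap(0)\|\ge c_0R$ with probability at least $1/2$. By \eqref{eq:EUB}, we can fix $T$ such that $\|Ap(T)\|\le c_0R/2$ for all these initial conditions and all large $R$. Thus
\begin{equation}\label{eq:must}
\mathbb P\big(\|A(p(T)-p(0))\|\ge c_0R/2\big)\ge1/2 .
\end{equation}

\textbf{Step (ii)} Let $\Sigma$ be the set of $\eta$ for which $\Omega(\eta)$ is singular in the Lie algebra $\fc$ of $\cC$, meaning that its centralizer is not abelian. Bounded parts of the singular set of $\fc$ are covered by finitely many smooth images of compact manifolds of dimension at most $\dim\fc-3$ \cite[Ch.~V]{BtD}. Since $\Omega\colon\fg\to\fc$ is onto, the $\sigma$-neighborhood of $\Sigma$ meets a fixed ball in volume $O(\sigma^3)$.

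Sample the uniformly Lipschitz path $\eta$ at $O(1/\sigma)$ equally spaced times and use the density bound. This shows that $\eta$ comes within $\sigma$ of $\Sigma$ during $[0,T]$ with probability $O(\sigma^2)$. Fix $\sigma$ so that the complementary event $\mathcal E$ has probability at least $3/4$.

For $\eta\notin\Sigma$, the centralizer of $\Omega(\eta)$ is a Cartan subalgebra of $\fc$. Let $P(\eta)$ be the orthogonal projector onto its common kernel in $E$. Then $P$ is smooth off $\Sigma$ and $\Omega P=0$. The image of $P(\eta)$ equals $\ker\Omega(\eta)$ unless a nonzero weight vanishes on $\Omega(\eta)$, which happens only in a proper algebraic subset of $\fg$. (If $\fc$ is abelian, then $\Sigma=\emptyset$ and $P=0$.)

\textbf{Step (iii)} On $\mathcal E$, put $W=AQP(\eta)$. Since $\Omega P=0$, we have $W(0)=0$ and
\begin{align*}
\dot W&=W\dot P+AQ(I-P)\dot P,\\
R^{-1}A\dot p&=Ww(\eta)+AQ(I-P)w(\eta).
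\end{align*}
Here $\dot P=DP(\eta)\dot\eta$ is bounded independently of $R$. Multiply $(I-P)w$ and the columns of $(I-P)\dot P$ by a smooth cutoff in $\eta$ that vanishes near $\Sigma$ and equals $1$ at distance at least $\sigma$ from it. The resulting functions satisfy the hypothesis of Lemma \ref{lem:avg}. On $\mathcal E$, the integrals of the last terms in both equations therefore tend to zero in probability, uniformly on $[0,T]$.

By Gr\"onwall's inequality the same holds for $W$, and hence for $R^{-1}A(p(T)-p(0))$. The probability in \eqref{eq:must} is thus at most $1/4+o(1)$, a contradiction.
\end{proof}

\subsection{Contraction of Large Errors}
Let $N$ be a nontrivial simply connected nilpotent group, and fix an orthogonal splitting $\fn_1=E_0\oplus E_1$. The space $E_1$ will contain the directions whose orientation is unknown to the controller. It is needed only for Theorem \ref{thm:vel}.

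\begin{definition}
A \emph{word} is a finite list of letters $(a_l,\zeta_l)$, with $a_l\in\cH^1$ and $0\ne\zeta_l\in E_0\cup E_1$. Its \emph{map} is the composition, in the listed order, of the time-one flows of $a_lY_{\zeta_l}$. A \emph{twist} of the word is obtained by applying one orthogonal map of $E_1$ to each maximal run of consecutive $\zeta_l\in E_1$. Different runs may use different maps.
\end{definition}

These flows commute with $\delta_2$. They are complete on $\fn\setminus\{0\}$ because $|a_lY_{\zeta_l}\rho|\le C\rho$, and we let them fix $0$.

\begin{lemma}\label{lem:word}
For each $\epsilon>0$ there is a word such that the map $\Psi$ of every twist of it satisfies $\rho\circ\Psi\le\epsilon\rho$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:word}.
\end{proof}

To turn a word into a feedback, choose smooth bumps $\beta_l\ge0$ of integral $1$, supported in successive disjoint subintervals of $(0,1/2)$ and extended $1$-periodically. Let $\chi\colon\R\to[0,1]$ be smooth, zero below $1$ and one above $2$. Put
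\begin{equation*}
\alpha_l(t,x)=\beta_l(t)\,\chi(\rho(x))\,a_l(x).
\end{equation*}
By \eqref{eq:H1}, these smooth functions are Lipschitz on $N$ uniformly in $t$, and $|\alpha_l|+|\partial_t\alpha_l|\le C|x|$.

\begin{lemma}\label{lem:real}
For each $\theta>0$ there is a word with the following property. For each $\bar n\ge0$ there are $r_1,\epsilon_1>0$ such that every solution of
\begin{equation*}
x^{-1}\dot x=\sum_l\alpha_l(t,x)\big(\zeta_l'+n_l(t)\big)+f(t)
\end{equation*}
with $|x(0)|\le r$ and $r\ge r_1$ satisfies $|x(1/2)|\le\theta r$. Here $(\zeta_l')$ is any twist, the $n_l(t)\in[\fn,\fn]$ are measurable with $\|n_l\|\le\bar n$, and $\|f\|_{L^1}\le\epsilon_1r$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:word}.
\end{proof}

\subsection{Main Theorems}

\begin{thm}[Time-varying feedback]\label{thm:tv}
Let $G$ be a connected Lie group. Some Lipschitz feedback makes \eqref{eq:sys} EUB if and only if $G$ is compact-by-nilpotent. In that case a smooth, $1$-periodic Lipschitz feedback gives
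\begin{equation}\label{eq:ISS}
|z(t)|\le Ce^{-\lambda(t-t_0)}|z(t_0)|+C\|d\|_\infty+D .
\end{equation}
Some Lipschitz feedback makes \eqref{eq:sys} GES if and only if $G$ is simply connected and nilpotent.
\end{thm}
\begin{proof}
Necessity in the first statement is Proposition \ref{prop:spin}. For sufficiency, let $N=G/K$ and $x=\pi g$. If $N$ is trivial, take $v=-\xi$. Otherwise we (i) design a velocity command and (ii) track it. Step (iii) treats GES.

\textbf{Step (i)} Apply Lemma \ref{lem:real} with $E_1=0$, $\bar n=0$ and $\theta=1/(8c_N^2)$. Define
\begin{equation*}
u(t,x)=\sum_l\alpha_l(t,x)\zeta_l-\Lambda\beta_0(t)\chi_0(x)\,x .
\end{equation*}
Here $\Lambda>0$, the periodic bump $\beta_0\geq0$ has integral $1$ and support in $(1/2,1)$, and $\chi_0\ge0$ is smooth with compact support. We claim that $\Lambda$, $\chi_0$ and $0<\epsilon_0\le\min\{1,\epsilon_1\}$ can be chosen so that, for \emph{every} $r>0$, the solutions of $x^{-1}\dot x=u+f$ satisfy
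\begin{equation}\label{eq:quarter}
|x(0)|\le r,\ \ \|f\|_{L^1[0,1]}\le\epsilon_0r\ \Longrightarrow\ |x(1)|\le r/4 .
\end{equation}

On $[1/2,1]$ the equation reads $\dot x=-\Lambda\beta_0\chi_0x+X(x)f$. The first term does not increase $\rho$. By \eqref{eq:H1}, on this interval
\begin{equation}\label{eq:rho}
\rho(x(t))\le1+\rho(x(1/2))+C\|f\|_{L^1},
\end{equation}
with $C$ independent of $\Lambda$ and $\chi_0$. For $r\ge r_1$, Lemma \ref{lem:real} and (N1) give $|x(1)|\le r/8+C(1+\epsilon_0r)$. This proves \eqref{eq:quarter} for small $\epsilon_0$ and all $r$ above some $r_2$, whatever $\Lambda$ and $\chi_0$ are.

For $r\le r_2$, Gr\"onwall's inequality gives $|x(1/2)|\le Cr$. By \eqref{eq:rho}, the rest of the trajectory lies in a compact set independent of $\Lambda$ and $\chi_0$. Take $\chi_0=1$ on this set. There $X$ is bounded and the Euclidean norm $\|x\|$ is comparable to $|x|$, so $|x(1)|\le C(e^{-\Lambda}+\epsilon_0)r$. A large $\Lambda$ and a small $\epsilon_0$ prove the claim.

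\textbf{Step (ii)} For $\kappa\ge1$, use the Lipschitz feedback
\begin{equation*}
v=-\kappa\big(\xi-u(t,\pi g)\big),
\end{equation*}
and put $V=|x|+\|\xi\|/\sqrt\kappa$. Suppose that $V(0)\le r$ and $\|d\|_\infty\le r$. In the following estimates on $[0,1]$, the constants do not depend on $\kappa$ or $r$. Variation of constants gives
\begin{equation*}
\|\xi(t)\|\le\sqrt\kappa\,re^{-\kappa t}+C\max_{[0,t]}|x|+r/\kappa .
\end{equation*}
Since $|x(t)|\le r+\int_0^t\|\xi\|$, Gr\"onwall's inequality bounds $\max|x|$, $\|\xi\|_{L^1}$ and $\|\xi(1)\|$ by $Cr$. Hence $U(t)=u(t,x(t))$ has $\|\dot U\|_{L^1}\le Cr$. The difference $f=\xi-U$ solves $\dot f=-\kappa f+d-\dot U$, so
\begin{equation*}
\|f\|_{L^1}\le(\|f(0)\|+Cr)/\kappa\le Cr/\sqrt\kappa .
\end{equation*}
Now $x^{-1}\dot x=u+\pi_*f$. For a large fixed $\kappa$, \eqref{eq:quarter} yields $V(1)\le r/4+Cr/\sqrt\kappa\le r/2$. By periodicity,
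\begin{equation*}
V(k+1)\le\tfrac12\max\{V(k),\|d\|_\infty\}
\end{equation*}
at integer times $k$. Gr\"onwall's inequality between integer times and \eqref{eq:quot} give \eqref{eq:ISS}.

\textbf{Step (iii)} If $K$ is trivial, then $D=0$ and \eqref{eq:ISS} gives GES. Conversely, a GES flow carries every compact set into a contractible neighborhood of $(\1,0)$. All homotopy groups of $G$ then vanish. Since $G$ is homotopy equivalent to any of its maximal compact subgroups, these are trivial, and so is $K$.
\end{proof}

\begin{thm}[Time-invariant feedback]\label{thm:ti}
Let $G$ be a connected Lie group. Some time-invariant Lipschitz feedback makes \eqref{eq:sys} robustly EUB if and only if $G$ is compact-by-vector. Some such feedback makes \eqref{eq:sys} GES if and only if $G\cong\R^n$.
\end{thm}
\begin{proof}
If $G/K\cong\R^k$, then $v=-\xi-\pi g$ gives a Hurwitz linear system in $(\pi g,\xi)$. With \eqref{eq:quot}, this proves both sufficiency statements.

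Conversely, let $v$ give a robustly EUB or a GES loop. By Theorem \ref{thm:tv}, $G$ is compact-by-nilpotent, and $K$ is trivial in the GES case. Suppose that $N=G/K$ has step $s\ge2$.

\textbf{Step (i)} Since $N$ is contractible, $\pi$ has a smooth section $\iota$. Put $\bar v(x,\xi)=v(\iota(x),\xi)$ and consider
\begin{equation}\label{eq:red}
\dot x=X(x)\pi_*\xi,\qquad\dot\xi=\bar v(x,\xi)
\end{equation}
on the vector space $\fn\times\fg$. By \eqref{eq:quot}, each solution lifts to a solution of \eqref{eq:sys} with $\|d\|_\infty\le LD$. In the GES case $D=0$. In either case, \eqref{eq:red} satisfies an estimate of the form \eqref{eq:EUB}.

\textbf{Step (ii)} Let $\bar\Phi_t$ be the flow of \eqref{eq:red}. A large Euclidean sphere about $0$ contains no stationary or periodic point. On it, $(\bar\Phi_t(z)-z)/t$ is thus a nonvanishing homotopy that starts from the vector field. For large $t$, the map $\bar\Phi_t$ sends the sphere into its interior, so the field is homotopic to $-z$ and has degree $\pm1$.

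The matrices $X(\tau x)$, $0\le\tau\le1$, are invertible. Hence $(\pi_*\xi,\bar v)$ also has degree $\pm1$ and takes every direction. We obtain points $(x_0,\xi_0)$, with $R=|x_0|+\|\xi_0\|$ arbitrarily large, at which
\begin{equation*}
\bar v(x_0,\xi_0)=0,\qquad\zeta_0:=\pi_*\xi_0\in\fn_s .
\end{equation*}

\textbf{Step (iii)} Start \eqref{eq:red} at such a point and put $\Delta=\xi-\xi_0$. As $\zeta_0$ is central, $x(t)=x_0\exp(t\zeta_0)y(t)$, where $y^{-1}\dot y=\pi_*\Delta$ and $y(0)=\1$. By (N1) and \eqref{eq:quot},
\begin{align*}
\dist(x(t),x_0)&\le C(1+\sqrt{tR})+\int_0^t\|\Delta\|,\\
\|\dot\Delta\|&\le L\big(\dist(x,x_0)+D+\|\Delta\|\big).
\end{align*}
Gr\"onwall's inequality gives $\dist(x(t),x_0)+\|\Delta(t)\|\le C\sqrt R\,e^{Ct}$. The error therefore stays above $R/2$ until time $c\log R$. For large $R$ this contradicts \eqref{eq:EUB}, so $N$ is abelian.
\end{proof}

\begin{remark}
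Finitely many controller states $q\in\R^j$ with Lipschitz dynamics do not enlarge the two classes of groups above, provided that $\|q\|$ is included in $|z|$ and disturbances may also enter $\dot q$. Indeed, $q$ may be regarded as the velocity on a torus $\mathbb T^j$, and $G\times\mathbb T^j$ is compact-by-nilpotent or compact-by-vector exactly when $G$ is.
\end{remark}

\begin{thm}[Velocity feedback]\label{thm:vel}
Let $G$ be a connected Lie group. Some Lipschitz feedback makes \eqref{eq:kin} EUB if and only if $G$ has polynomial growth. It can then be chosen smooth and $1$-periodic.
\end{thm}
\begin{proof}
Necessity is Lemma \ref{lem:vol}. For sufficiency, let $(x,Q)\colon G\to N\rtimes\mathcal K$ be the homomorphism given by (G2), with differential $(w,\Omega)$. If $N$ is trivial, $G$ is compact and $u=0$ works. Otherwise, give $\fn$ a $\mathcal K$-invariant inner product. Then $G$ acts properly and cocompactly on $N$ by isometries, so $x\colon G\to N$ is a quasi-isometry by the \v Svarc--Milnor lemma. Along $\dot g=g\xi$,
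\begin{equation}\label{eq:xQ}
x^{-1}\dot x=Qw(\xi),\qquad\dot Q=Q\Omega(\xi),
\end{equation}
so $x$ is also Lipschitz. Let $E_0\subset\fn_1$ be the fixed space of $Q(G)$, and $E_1$ its orthogonal complement in $\fn_1$.

\textbf{Step (i)} We show that each $\zeta\in E_0\cup E_1$ has a lift $\hat\zeta\in\fg$ with $w(\hat\zeta)\in\zeta+[\fn,\fn]$, and with $\Omega(\hat\zeta)|_{\fn_1}=0$ if $\zeta\in E_1$.

The group $G$ acts on $N/[N,N]\cong\fn_1$ by Euclidean motions, and the translates of a bounded set cover $\fn_1$. Let $\fg_1$ be the image of $\fg$ under this action, and let $\ft\subset\fn_1$ be its subspace of pure translations. The induced action on $\fn_1/(E_0+\ft)$ factors through the compact Lie algebra $\fg_1/\ft\subset\mathfrak{so}(\fn_1)$, and its linear part has no nonzero invariant vector.

Such an action has a fixed point. Indeed, the semisimple part generates a compact group, whose fixed set is a nonempty affine subspace. On that subspace a generic central element has invertible linear part, and its unique zero is fixed by the whole algebra. The translates of a bounded set are therefore uniformly bounded, which forces $\fn_1=E_0+\ft$. Since $\ft$ is $Q(G)$-invariant, $E_1\subset\ft$. This gives the lifts for $E_1$.

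On $\fn_1/E_1$ the action is by translations, and all translations occur by the covering property. Correcting by an element of $E_1\subset\ft$ gives the lifts for $E_0$.

\textbf{Step (ii)} Take the word of Lemma \ref{lem:real} with $\theta=1/2$, and put
\begin{equation*}
u(t,g)=\sum_l\alpha_l(t,x(g))\,\hat\zeta_l .
\end{equation*}
This feedback is smooth, periodic and Lipschitz. The matrix $Q(t)$ fixes $E_0$, and its restriction to $E_1$ is constant during each run of letters in $E_1$. Thus \eqref{eq:xQ} has the form required by Lemma \ref{lem:real}, with $f=0$. It follows that $|x(k+1)|\le\frac12\max\{|x(k)|,r_1\}$ at integer times. Gr\"onwall's inequality and the quasi-isometry give \eqref{eq:EUB}.
\end{proof}

We now return to configuration error functions.

\begin{corollary}\label{cor:psi}
A connected Lie group $G$ carries a smooth proper $\psi\ge0$ satisfying
\begin{equation}\label{eq:psi}
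\|\Hes^L\psi\|\le h,\qquad\psi\le b_2\|\der^L\psi\|^2+b_3
\end{equation}
everywhere, for some $h,b_2>0$ and $b_3\geq0$, if and only if it is compact-by-vector. One can have in addition $b_3=0$ and $\psi^{-1}(0)=\{\1\}$ if and only if $G\cong\R^n$.
\end{corollary}
\begin{proof}
For sufficiency, take $\psi=\frac12\|\pi g\|^2$. Conversely, assume \eqref{eq:psi} and put $\gamma=(\der^L\psi)^T$. Taylor's formula along $g\exp(-t\gamma(g))$ at $t=1/h$ gives $\|\gamma\|^2\le2h\psi$, so $\psi\le C(1+|g|)^2$. Where $\psi>2b_3$, the gradient of $\sqrt\psi$ has norm at least $(8b_2)^{-1/2}$. The negative gradient flow thus reaches the compact set $\{\psi\le2b_3+1\}$ within length $\sqrt{8b_2\psi(g)}$. Hence $1+\psi$ is comparable to $(1+|g|)^2$.

The feedback $v=-\xi-\gamma$ is Lipschitz. As in \cite{BM,CA}, put $\mathcal L=\frac12\|\xi\|^2+\psi+\epsilon\gamma^T\xi$. For small $\epsilon>0$ this is comparable to $\|\xi\|^2+\psi$, and
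\begin{align*}
\dot{\mathcal L}\le{}&-(1-\epsilon h)\|\xi\|^2+\epsilon\|\gamma\|\|\xi\|-\epsilon\|\gamma\|^2\\
&+(\|\xi\|+\epsilon\|\gamma\|)\|d\|
\le-c\mathcal L+C(1+\|d\|^2).
\end{align*}
The loop is robustly EUB, and Theorem \ref{thm:ti} applies. Under the additional hypotheses, $\psi$ decays exponentially along its negative gradient flow, which therefore carries compact sets into any neighborhood of $\1$. Then $K$ is trivial, as in Step (iii) of Theorem \ref{thm:tv}.
\end{proof}

\begin{remark}
Running the Lyapunov estimates of \cite[Th.~1]{CA} on the whole group with a single set of constants requires \eqref{eq:psi} with $b_3=0$. This route to the global statement \cite[Cor.~1]{CA} is therefore available only on $\R^n$. Our results do not restrict estimates on a fixed sublevel set, or ultimate boundedness at a slower rate than \eqref{eq:EUB}.
\end{remark}

\section{Three Groups: A Case Study}\label{sec:case}
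Table \ref{tab} shows that the three classes are distinct.

\begin{table}[h]
\centering
\caption{Existence of a Lipschitz feedback}\label{tab}
\begin{tabular}{lccc}
\toprule
&\multicolumn{2}{c}{\eqref{eq:sys} robustly EUB}&\eqref{eq:kin} EUB\\
Group&Time-invariant&Time-varying&Time-varying\\
\midrule
$\R^n$, $\SO(3)\times\R^3$&yes&yes&yes\\
Heisenberg&no&yes&yes\\
$\SE(2)$, $\SE(3)$&no&no&yes\\
$ax+b$&no&no&no\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Heisenberg Group}
This group is diffeomorphic to $\R^3$ and \eqref{eq:sys} is fully actuated, so neither the global topological obstruction nor Brockett's local condition applies. Nevertheless, GES is attainable by periodic Lipschitz feedback and not by time-invariant Lipschitz feedback. A central velocity of size $R$ produces a displacement of only $O(\sqrt R)$ in unit time. Step (ii) of Theorem \ref{thm:ti} finds distant states with such a velocity at which the feedback applies no acceleration.

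\subsection{The Special Euclidean Group}
The group $\SE(3)$ has polynomial growth, is not nilpotent, and has no nontrivial compact normal subgroup. Theorem \ref{thm:vel} gives a Lipschitz velocity law, while Theorem \ref{thm:tv} excludes every Lipschitz acceleration law.

The Hessian of the standard error function, computed in \cite{CA}, has a block that grows linearly with the position error $p$. By Corollary \ref{cor:psi}, no redesign can make the Hessian bounded and keep the quadratic inequality, even outside a compact set. The familiar design $\ddot p=-\dot p-p$, $\dot\omega=-\omega$ is EUB. In terms of the attitude $Q$ and the body velocities $(\omega,w)$, however, it contains $Q^Tp$ and $\omega\times w$, whose sensitivity to measurement errors is unbounded. Theorem \ref{thm:tv} shows that unbounded sensitivity cannot be avoided.

\subsection{The Affine Group}
The connected $ax+b$ group, with a left-invariant metric, is a hyperbolic plane. The function $\psi=\frac12|g|^2$ is smooth and satisfies $\|\gamma\|^2=2\psi$. Under the feedback $v=-(\Hes^L\psi)\xi-(\xi+\gamma)$, the quantity $f=\xi+\gamma$ obeys $\dot f=-f$, and $\frac{d}{dt}|g|\le-|g|+\|f\|$. This loop is GES, so the Lipschitz hypothesis cannot be dropped from our theorems.

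With Lipschitz feedback, suppose instead that all states in $B_R\times\{\|\xi\|\le1\}$ lie in a fixed bounded set at time $T$. Since $m(B_R)$ grows exponentially, \eqref{eq:liou} forces $T\ge cR$ for large $R$. The settling time is thus at least linear in $R$, whereas \eqref{eq:EUB} would make it logarithmic.

\section{Conclusions}\label{sec:con}
Under Lipschitz feedback, global exponential convergence of a tracking error depends on the algebra of the group as well as its topology. Modulo a compact normal subgroup, robust time-invariant acceleration feedback requires a vector group, and time-varying acceleration feedback requires a nilpotent group. Time-varying velocity feedback requires polynomial growth. Each condition is also sufficient. We have not classified the groups that admit time-invariant velocity feedback, and our constructions do not provide explicit gains.

\appendices
\section{Proof of Lemma \ref{lem:str}}\label{app:str}
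Let $\fg=\fs\ltimes\fr$ be a Levi decomposition. By (G1), $\fs$ is compact. The ideals $\fr\supset[\fg,\fr]\supset[\fg,[\fg,\fr]]\supset\cdots$ stabilize at an ideal $\mathfrak i=[\fg,\mathfrak i]$.

Suppose that $\mathfrak i=0$. Then $\fr$ is nilpotent, and $\fs$ acts trivially on it by complete reducibility. So $\fs$ generates a compact normal subgroup with connected nilpotent quotient. The maximal compact subgroup of that quotient is a central torus, and dividing by it leaves a simply connected group. Thus $G$ is compact-by-nilpotent, contrary to the hypothesis.

Hence $\mathfrak i\ne0$. Divide $\fg$ by an ideal that is maximal among those properly contained in $\mathfrak i$, and keep the notation. The image $E$ of $\mathfrak i$ is a minimal solvable ideal. It is therefore abelian and an irreducible $\fg$-module, with $[\fg,E]=E$.

The image $\fc$ of $\fg$ in $\mathfrak{gl}(E)$ is then reductive, and its center is the image of $\fr$. By Schur's lemma this center lies in a field isomorphic to $\R$ or $\mathbb C$. By (G1) it is $0$ or $\R J$ with $J^2=-I$. So $\fc$ generates a compact connected group $\cC$, which preserves an inner product and has no nonzero fixed vector.

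Next, $E$ has a complementary subalgebra in $\fg$. If some $y\in\fr$ acts nontrivially on $E$, then $\mathrm{ad}_y$ is invertible on $E$ and nilpotent on $\fg/E$, and its generalized kernel is such a subalgebra. Otherwise $E$ is a nontrivial irreducible $\fs$-module, while $\fs$ acts trivially on $\fr/E$. Then $\fr=E\oplus\fr^{\fs}$, where $\fr^{\fs}$ is the centralizer of $\fs$ in $\fr$, and we take $\fs\oplus\fr^{\fs}$.

We obtain a surjection onto $E\rtimes\fc$, and hence a homomorphism from the universal cover of $G$ onto $E\rtimes\cC$. The target has trivial center, so the homomorphism descends to $G$. \qed

\section{Proof of Lemma \ref{lem:avg}}\label{app:avg}
\textbf{Step 1:} By \eqref{eq:EUB}, $|z(t)|\le C_1R$ for large $R$. This bounds $\eta$ and $\dot\eta=v/R$. By Lemma \ref{lem:vol} and (G1), $m$ is doubling at large scales and left-invariant. For a Borel set $S\subset\fg$, \eqref{eq:liou} gives
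\begin{equation*}
\mathbb P(\eta(t)\in S)\le Ce^{nLT}\frac{m(B_{C_1R})}{m(B_{\epsilon R})}\operatorname{vol}(S)\le C'\operatorname{vol}(S).
\end{equation*}
This proves the first statement.

\textbf{Step 2:} Let $\Pi(\eta)$ be the orthogonal projector onto $(\ker\Omega(\eta))^\perp$. For $M\ge1$ and measurable $\varphi\colon[0,M]\to E$, put
\begin{equation*}
I_\varphi(\eta)=\Big\|\frac1M\int_0^Me^{\tau\Omega(\eta)}\Pi(\eta)\varphi(\tau)\,d\tau\Big\| .
\end{equation*}
We claim that, as $M\to\infty$,
\begin{equation}\label{eq:planch}
\varepsilon(M):=\sup_{\|\varphi\|_\infty\le1}\int_{\|\eta\|\le C_1}I_\varphi(\eta)\,d\eta\longrightarrow0 .
\end{equation}
Fix a unit $\vartheta\in\fg$. Let $i\omega_k$ be the nonzero eigenvalues of $\Omega(\vartheta)$, and let $\varphi_k$ be the components of $\varphi$ along corresponding orthonormal complex eigenvectors. For $r>0$,
\begin{equation*}
I_\varphi(r\vartheta)^2=\frac1{M^2}\sum_k\Big|\int_0^Me^{ir\omega_k\tau}\varphi_k(\tau)\,d\tau\Big|^2 .
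\end{equation*}
If the sum is nonempty, Plancherel's theorem gives
\begin{equation*}
\int_0^\infty I_\varphi(r\vartheta)^2\,dr\le\frac{2\pi}{M\min_k|\omega_k|}.
\end{equation*}
Also $I_\varphi\le1$. Both bounds are independent of $\varphi$. Dominated convergence in $\vartheta$ and the Cauchy--Schwarz inequality prove \eqref{eq:planch}.

\textbf{Step 3:} Fix $M$ and $\sigma>0$. By doubling, for large $R$ the set $\{|z|\le C_1R\}$ has a $\sigma R$-net $Z$ with at most $J(\sigma)$ points, where $J(\sigma)$ does not depend on $R$. Put $t_j=jM/R$. For $y=(g_y,\xi_y)\in Z$, define the deterministic, uniformly bounded signal
\begin{equation*}
\varphi_{j,y}(\tau)=F\big(\xi_y/R,\ v(t_j+\tau/R,y)/R\big).
\end{equation*}
Write $\eta_j=\eta(t_j)$, and let $y$ be a net point nearest to $z(t_j)$. During $[t_j,t_{j+1}]$ the state moves by $O(M)$. At $t=t_j+\tau/R$, $0\le\tau\le M$, we therefore have, almost surely,
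\begin{align*}
Q(g(t))&=Q(g(t_j))\,e^{\tau\Omega(\eta_j)}+O(M^2/R),\\
F(\eta,\dot\eta)&=\Pi(\eta_j)\varphi_{j,y}(\tau)+O(\sigma+M/R).
\end{align*}
The second line uses the Lipschitz property of $v$ and the identity $\Pi(\eta_j)F(\eta_j,\cdot)=F(\eta_j,\cdot)$. The integral of $QF$ over $[t_j,t_{j+1}]$ thus has norm at most
\begin{equation*}
\frac MR\Big(\sum_{y\in Z}I_{\varphi_{j,y}}(\eta_j)+C\sigma+CM^2/R\Big).
\end{equation*}
An incomplete final interval contributes $O(M/R)$. Sum over $j$, take expectations and use Step 1. The upper limit of the expectation in the lemma is at most $CT\big(J(\sigma)\varepsilon(M)+\sigma\big)$, with $C$ independent of $M$ and $\sigma$. Let $M\to\infty$ and then $\sigma\to0$. \qed

\section{Proofs of Lemmas \ref{lem:word} and \ref{lem:real}}\label{app:word}
We use the commutator formula \cite[Ch.~2]{Mon}. If $Z$ is a sum of iterated brackets of smooth fields, then suitable compositions of their flows, for times $\pm\tau^{1/k}$, equal $x+\tau Z(x)+o(\tau)$ as $\tau\downarrow0$. The remainder is uniform on compact sets and over compact smooth families of fields. For our letters, the times can be absorbed into the coefficients $a_l$.

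\emph{Proof of Lemma \ref{lem:word}.} \textbf{Step 1:} We first ignore twists. The Lie algebra generated by the fields of all letters contains $aY_i$ for every $a\in\cH^{\nu_i}$. This is clear in weight $1$. If $Y'$ has weight $1$, $Y$ has weight $k$, and $a\in\cH^{k+1}$, then
\begin{equation*}
a[Y',Y]=\big[\rho Y',\tfrac a\rho Y\big]-\rho\,Y'\!\big(\tfrac a\rho\big)\,Y+\tfrac a\rho(Y\rho)\,Y' .
\end{equation*}
The last two coefficients lie in $\cH^k$ and $\cH^1$, so the claim follows by induction and (N2).

The Euler field $\Delta=\sum_i\nu_ix_i\partial_i$ is dilation-invariant, so it is a sum of such fields. It satisfies $\Delta\rho=\rho$. The commutator formula for $Z=-\Delta$ gives, for a small $\tau>0$, a word whose map satisfies $\rho\circ\Psi\le(1-\tau/2)\rho$ on $\{1\le\rho\le2\}$. By $\delta_2$-equivariance this holds everywhere. Repeating the word, we reach the factor $\epsilon/2$.

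\textbf{Step 2:} We replace each letter $(a,\zeta)$ with $\zeta\in E_1$ by a block that is insensitive to twists. For an orthonormal basis $(f_i)$ of $E_1$, put $\nabla\phi=\sum_i(Y_{f_i}\phi)Y_{f_i}$. This does not depend on the basis. Hence, for $\alpha\in\cH^1$, $\phi\in\cH^0$ and every orthogonal map $Q$ of $E_1$,
\begin{equation}\label{eq:es}
\sum_i\big[\alpha Y_{Qf_i},\alpha\phi Y_{Qf_i}\big]=\alpha^2\nabla\phi .
\end{equation}
Let $\ell(x)=\langle\zeta,x\rangle$, so that $\nabla\ell=Y_\zeta$. Let $\vartheta=\kappa_0\log\rho$ with $\kappa_0=2\pi/\log2$. Then $\ell/\rho$, $\cos\vartheta$ and $\sin\vartheta$ belong to $\cH^0$, and
\begin{equation*}
aY_\zeta=a\rho\,\nabla\frac\ell\rho+\frac{a\ell}{\kappa_0}\big(\cos\vartheta\,\nabla\sin\vartheta-\sin\vartheta\,\nabla\cos\vartheta\big).
\end{equation*}
Each of the three coefficients is some $q\in\cH^2$, and $q$ is the difference of the squares of $(q/\rho\pm\rho)/2\in\cH^1$. So $aY_\zeta$ is a signed sum of fields of the form \eqref{eq:es}.

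The commutator formula now gives words with directions in $E_1$, all of whose twists have maps $x+\tau aY_\zeta(x)+o(\tau)$, uniformly in the twist. Take $\tau=1/k$ and repeat this word $k$ times. By the convergence of Euler's method, the maps of the resulting block tend to the time-one flow of $aY_\zeta$, uniformly in the twist and on compact subsets of $\fn\setminus\{0\}$.

Substitute these blocks into the word of Step 1. For large $k$, every twist satisfies $\rho\circ\Psi\le\epsilon\rho$ on $\{1\le\rho\le2\}$, and hence everywhere. \qed

\emph{Proof of Lemma \ref{lem:real}.} Take the word of Lemma \ref{lem:word} with $\epsilon=\theta/(2c_N^2)$. If the statement fails, there are solutions $x_k$ with
\begin{equation*}
|x_k(0)|\le r_k\to\infty,\quad\|f_k\|_{L^1}=o(r_k),\quad|x_k(1/2)|>\theta r_k .
\end{equation*}
We may assume that their twists converge to some $(\zeta_l')$. Gr\"onwall's inequality gives $|x_k(t)|\le Cr_k$. Let $r_k'\in[r_k,2r_k)$ be a power of two and put $y_k=\delta_{r_k'}^{-1}x_k$. These curves are uniformly bounded by (N1).

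Set $a_l(0)=0$. Then $\alpha_l(t,\delta_{r_k'}y)/r_k'\to\beta_l(t)a_l(y)$ uniformly. By (N2), the terms $n_l$, which have weight at least two, contribute $O(1/r_k)$ to $\dot y_k$. Thus
\begin{equation*}
\dot y_k=\sum_l\beta_l(t)\,a_l(y_k)\,Y_{\zeta_l'}(y_k)+o(1)\quad\text{in }L^1[0,1/2].
\end{equation*}
By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly to a solution $y$ of the equation without the remainder.

Where $y\ne0$ we have $|\frac d{dt}\rho(y)|\le C\rho(y)$, so $y$ vanishes identically or nowhere. In either case $y(1/2)=\Psi(y(0))$, where $\Psi$ is the map of the limiting twist. Along the subsequence, it follows that $\rho(x_k(1/2))\le\epsilon\rho(x_k(0))+o(r_k)$. By (N1), $|x_k(1/2)|\le(\theta/2+o(1))r_k$, a contradiction. \qed

\end{document}
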